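# Nonlinear Effective Dimension in Bayesian Optimisation: Learning a Decoder from $O(D)$ Evaluations, and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-space Bayesian optimisation (BO) is aimed at objectives $f=h\circ\Phi$, where the unknown nonlinear mapping $\Phi:\mathbb R^D\to\mathbb R^d$ reduces many variables to a few. Existing guarantees either assume that the decoder reaches an optimum or contain a representation gap that need not vanish. We determine when evaluations of $f$ can close this gap efficiently. Let $h$ follow a Matérn-$\nu$ prior with $\nu>1$, let $d\ge2$, and let $\Phi$ be any well-conditioned submersion of smoothness $\beta$. If $\beta\ge\nu$, then almost surely $\Theta(D)$ evaluations are necessary and sufficient to reach a small fixed regret. If $\beta<\nu$, then with positive probability $e^{\Theta(D)}$ are needed, even when $h$ is known. The upper bound constructs a smooth decoder with latent dimension $d$ and zero representation gap. For $\beta>\nu$, its cost is $D$ times a polynomial in the curvature and the search radius, it identifies $d$, and the subsequent search converges at the $d$-dimensional rate. This also covers every smooth $h$ after an arbitrarily small Matérn perturbation. No parametric model of $\Phi$ is used.

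## 1 Introduction

We study the black-box problem

$$\operatorname*{minimise}_{x\in\mathcal X}\ f(x)=h(\Phi(x)),\qquad \mathcal X=\{x\in\mathbb R^D:|x|\le 2R\},\tag{P}$$

in which $\Phi:\mathcal X\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ are unknown and $d\ll D$. Write $B_\rho$ for the closed centred ball of radius $\rho$ in $\mathbb R^d$. Our assumptions will imply $\Phi(\mathcal X)\supseteq B_R$. The simple regret of a point $x$ is

$$f(x)-h_R^*,\qquad h_R^*:=\min_{B_R}h .$$

If the radius is chosen so that $B_R$ contains a global minimiser of $h$, then $h_R^*$ is the global minimum of $f$.

**Nonlinear effective mappings.** Latent-space BO selects a decoder $r:[0,1]^d\to\mathcal X$ and minimises $f\circ r$. Long, Cartis and Fink Shustin [1] split the resulting regret into a latent search error and a representation gap, which in our setting is

$$\Delta_{\rm rep}(r):=\big(\min f\circ r-h_R^*\big)_+ .$$

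A larger budget removes only the first term. In their experiments on problems of the form (P), retrained variational autoencoders outperform linear embeddings, although retraining sometimes enlarges the gap. They leave open how to control the gap without knowing the optimum, and how to choose the latent dimension. Behind both questions lies a more basic one: does a low *nonlinear* effective dimension remove the curse of dimensionality at all?

The class of smooth mappings on $\mathcal X$ has metric entropy exponential in $D$, so fitting $\Phi$ is not an option. Moreover, $\nabla f(x)$ reveals just one of the $d$ directions in which $\Phi$ varies at $x$. Pooling gradients from other points need not help, because these directions rotate.

**Roughness as a source of information.** A Matérn sample is irregular in every direction at a definite order of differentiation. If $\Phi$ is smoother than this, a high-order difference of $\nabla f$ along a short segment suppresses the curvature of $\Phi$ and retains the irregularity of $h$. These differences span the $d$ relevant directions, and their covariance measures distances in the hidden space. Distances in turn allow us to travel along hidden straight lines without ever evaluating $\Phi$. If $h$ is the smoother of the two, $\Phi$ can straighten its level sets and conceal a direction completely.

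### 1.1 Related Work

Linear effective mappings are well understood. Random embeddings were analysed by Wang et al. [2] and by Cartis, Massart and Otemissov [3]. Alternatively, the subspace can be estimated from values or gradients [4–6] and then searched; see [7] for recent work. These results use a single subspace that is valid on the whole domain.

For nonlinear mappings, Grosnit et al. [8] obtain sublinear regret by assuming that retraining eventually lets the decoder recover the optimiser. The bound in [1] concerns a fixed decoder. In surrogate modelling, nonlinear features are fitted to gradients within a parametric class [9–11]. Wu and Maggioni [12] prove regression rates when $\Phi$ is the projection onto a curve. We know of no earlier bound polynomial in $D$ for the global optimisation of a multimodal $h$ through a general nonparametric submersion.

Our closest technical precedent comes from spatial statistics. Guyon and Perrin [13] and Anderes and Chatterjee [14] recover a deformation of the plane from quadratic variations of one densely observed random field. We take from them the idea of reading local geometry from increments, and we use higher-order increments as in Istas and Lang [15]. Their deformations are invertible, and a dense grid in our setting would have exponential size. We also borrow graph distances from Isomap [16], gradient spans from active subspaces [5, 6], and the hidden-direction argument used for ridge functions [17].

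**Our aims and contributions.** We aim to determine the evaluation complexity of (P) as $D$ grows.

1. We prove that under a Matérn-$\nu$ prior the complexity is almost surely linear in $D$ when $\beta\ge\nu$, and exponential with positive probability when $\beta<\nu$ (Theorem 3).
2. For $\beta>\nu$ we learn $d$, and a decoder with $\Delta_{\rm rep}=0$, at a cost polynomial in the curvature and radius. This cost is added to that of a $d$-dimensional search (Theorem 4 and Corollary 5).
3. We give a deterministic condition on $h$ under which $O(D)$ evaluations suffice with no knowledge of a prior. It covers the critical case $\beta=\nu$, as well as squared-exponential priors with polynomial mappings (Theorem 7 and Proposition 8).

**Paper outline.** Section 2 sets out the model. Section 3 contains the algorithms and results, and Section 4 discusses their scope. The proofs are in Appendices A–C.

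## 2 Preliminaries

Vectors carry the Euclidean norm $|\cdot|$, and multilinear maps the operator norm $\|\cdot\|$. For an integer $j\ge0$ and $\vartheta\in(0,1]$, the norm $\|F\|_{C^{j+\vartheta}}$ is the largest of the sup norms of $F,\dots,D^jF$ and the $\vartheta$-Hölder constant of $D^jF$. A net of a set is a maximal separated subset. Unless stated otherwise, $c,C>0$ depend only on $(d,\nu,\beta)$ and may change between occurrences. They never depend on $D$.

### 2.1 Effective Mappings

Fix $\beta>1$, $K\ge4$ and $R\ge1/2$, and let $J(x)$ be the Jacobian of $\Phi$.

**Assumption 1 (Effective mapping).** *The mapping satisfies $\Phi(0)=0$, $JJ^\top\succeq I_d$ on $\mathcal X$, and $\|J\|_{C^{\beta-1}(\mathcal X)}\le K$.*

Let $\mathcal S_D$ be the class of such mappings. The curvature bound $K$ may be large. The curved-preimage mappings of [1, Appendix B] belong to $\mathcal S_D$ for every $\beta$, with $K$ independent of $D$. Indeed, their linear and nonlinear parts act on orthogonal coordinates, and their normalised trigonometric sums have $j$th derivatives of norm at most $\pi^j$. For those problems one can take $R=1/2$, so that $\mathcal X\subseteq[-1,1]^D$.

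We use the pull-back metric $G=J^\top J$ and the scales

$$\alpha=\min\{\beta-1,1\},\qquad s=\tfrac18(10K)^{-1/\alpha},\qquad n_0=\lceil R/s\rceil .$$

Then $8Ks\le1/10$, and

$$\|J(x)-J(x')\|\le K|x-x'|^\alpha\le\tfrac1{10}\quad\text{if } |x-x'|\le8s.\tag{1}$$

### 2.2 Matérn Priors

Let $Z$ be the centred stationary Gaussian field on $\mathbb R^d$ with unit variance and spectral density $c_d(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>1$. By Kolmogorov's criterion, $\mathbb E\|Z\|_{C^{\nu'}(B_\rho)}<\infty$ for all $\nu'<\nu$ and $\rho>0$.

**Assumption 2 (Prior).** *We have $h=m+\sigma Z$, where $0<\sigma\le1$ and $m$ is deterministic with $\|\nabla m\|_{C^{\beta-1}(B_{3KR})}\le1$.*

The mean $m$ is unknown, and its bound is a normalisation obtained by rescaling $f$. Thus the assumption also describes an arbitrary smooth function under a small random perturbation, as in smoothed analysis [18]. Throughout, $\Phi$ may be chosen after $h$ has been drawn.

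### 2.3 Charts and Decoders

A *frame* is a pair $(x,U)$ with $|x|\le3R/2$ and $U\in\mathbb R^{D\times d}$, $U^\top U=I_d$. Its *patch* is $x+UB_{2s}$. It is a *chart* if the smallest singular value of $J(x)U$ is at least $9/10$.

Any $P$ frames can be glued into one decoder. Divide $[0,1]^d$ into cubes of side $1/n_1$, where $n_1=\lceil P^{1/d}\rceil$, and let $v_i$ be their centres. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to one on $B_{1/4}$ and supported in the interior of $B_{1/2}$. Set

$$r(v)=\sum_{i=1}^P\chi\big(n_1(v-v_i)\big)\,\big(x_i+8s\,n_1U_i(v-v_i)\big).\tag{2}$$

The summands have disjoint supports. Hence $r$ is smooth, maps into $\mathcal X$, has every patch in its image, and satisfies $\|r\|_{C^\beta}\le CRP^C$. We call $r$ *complete* if $\Phi(r([0,1]^d))\supseteq B_R$. A complete decoder has $\Delta_{\rm rep}(r)=0$.

## 3 Learning the Decoder: Algorithms and Complexity Analysis

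Let $n_D(h,\varepsilon)$ be the smallest budget with which some randomised algorithm evaluates a point of regret at most $\varepsilon$, with probability at least $1/2$, for every $\Phi\in\mathcal S_D$. Evaluations are exact and lie in $\mathcal X$. The algorithm may know $h$, which strengthens the lower bounds.

**Theorem 3 (Smoothness threshold).** *Let $d\ge2$, $\nu>1$, $\beta>1$ and $h=Z$.*

1. *If $\beta\ge\nu$, then almost surely, for all $K,R$ and all sufficiently small $\varepsilon>0$, we have $n_D(h,\varepsilon)=\Theta(D)$ as $D\to\infty$.*
2. *If $\beta<\nu$, there is a $K$ such that, for $R=1$, we have $n_D(h,1)=e^{\Theta(D)}$ with positive probability.*

The implied constants may depend on everything except $D$. The theorem follows from the more detailed results below.

### 3.1 Decoder Learning under a Known Prior

Let $\beta>\nu$. For the Matérn-5/2 kernel, this includes all $C^3$ mappings. The algorithm uses two subroutines.

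**Estimating the metric.** Put $k=\lfloor\beta\rfloor+1$, and let $\Delta_\delta^k$ be the $k$th forward difference with step $\delta$. Let $\hat g$ be the forward-difference gradient of $f$, which costs $D+1$ evaluations. Given a point $x$ and a unit direction $u$, compute

$$Y_j=\frac{\Delta^k_\delta[t\mapsto\hat g(x+tu)](j\delta)}{\sigma\delta^{\nu-1}},\qquad \hat\Sigma=\frac1{c_*N}\sum_{j=0}^{N-1}Y_jY_j^\top ,$$

where $c_*=\frac{c_1}{2\nu-1}\int_{\mathbb R}|t|^{1-2\nu}|e^{it}-1|^{2k}\,dt$. With $\lambda=u^\top\hat\Sigma u$, return

$$\hat G(x)=\Big(\frac{\lambda}{2\nu-1}\Big)^{\frac1\nu-1}\Big(\hat\Sigma-\frac{2\nu-2}{2\nu-1}\,\frac{\hat\Sigma uu^\top\hat\Sigma}{\lambda}\Big).\tag{3}$$

Proposition 13 chooses $\delta$ and $N$ so that $\|\hat G(x)-G(x)\|\le\mu$, for a prescribed accuracy $\mu$.

**Estimating hidden distances.** Take a chart $(x,U)$, two points $x^\pm$ within $2s$ of $x$, and a mesh $\ell$ with $1/\ell\in\mathbb N$. Let $\bar x(t)=(1-t)x^-+tx^+$, and let $\mathcal N$ be an $\ell^2$-net of $B_{4s}$. Form a graph with successive layers

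$$\{x^-\},\qquad \bar x(i\ell)+U\mathcal N\quad(0<i<1/\ell),\qquad\{x^+\}.$$

Join each vertex $x'$ to every vertex $x'+v$ of the next layer, with weight

$$\big(v^\top\hat G(x')v+\mu|v|^2\big)^{1/2}+K|v|^{1+\alpha}.\tag{4}$$

Here $\hat G$ uses the first column of $U$ as its direction. Let $\hat d(x^-,x^+)$ be the length of a shortest path through the layers.

**Algorithm 1 (Decoder learning by ray extension).**

1. Set $\varepsilon_0=(s/(400n_0^2))^2$, $1/\ell=\lceil(25K/\varepsilon_0)^{1/\alpha}\rceil$ and $\mu=\ell^2$.
2. Compute $\hat G(0)$ with direction $\hat g(0)/|\hat g(0)|$. Let $U_0$ consist of its orthonormal eigenvectors with eigenvalues above $1/2$. Their number is the latent dimension.
3. Let $\mathcal Y$ be an $(\varepsilon_0/K)$-net of $B_{2s}$. For every $y\in\mathcal Y$ with $|\hat d(0,U_0y)-s|\le2\varepsilon_0$, start a ray with $x_0=0$ and $x_1=U_0y$.
4. On each ray, for $j=1,\dots,n_0$:
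   - Compute $\hat G(x_j)$, using the first column of $U_{j-1}$ as direction, and extract $U_j$ as in step 2.
   - If $j<n_0$, use the frame $(x_j,U_j)$ to select
   $$x_{j+1}\in\operatorname*{arg\,min}_{x'\in x_j+U_j\mathcal Y}\ \big[\,2\hat d(x_j,x')^2-\hat d(x_{j-1},x')^2\,\big].$$
5. Glue all the frames by (2).

The loss in step 4 measures how far three consecutive points are from being equally spaced on a hidden straight line.

**Theorem 4 (Closing the representation gap).** *Let $\beta>\nu$ and $0<p\le1/2$, and suppose that Assumption 2 holds. With probability at least $1-p$ over $h$, the following holds simultaneously for all $D$ and all $\Phi\in\mathcal S_D$. Algorithm 1 makes at most*

$$D\,(KR)^C\log\frac1{\sigma p}$$

*evaluations in $\mathcal X$, identifies $d$, and returns a complete decoder with $\|r\|_{C^\beta}\le(KR)^C$. This remains true under arbitrary evaluation errors of size at most $(\sigma p/(DKR))^C$.*

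The algorithm uses $\nu,\sigma,\beta,K,R,p$ and an upper bound on $d$, on which $C$ then depends. Under independent Gaussian noise, averaging repeated evaluations reaches the stated precision at polynomial cost.

**Corollary 5 (Ambient regret).** *On the same event, for $1<\nu'<\nu$, a further $n$ exact evaluations produce a point $\hat x$ with*

$$f(\hat x)-h_R^*\le (KR)^C\,\|h\|_{C^{\nu'}(B_{2KR})}\;n^{-\nu'/d},$$

*where $C$ also depends on $\nu'$.*

This is the worst-case rate for $C^{\nu'}$ functions of $d$ variables [19]. It has no error floor, and $D$ enters only through the one-off cost in Theorem 4.

### 3.2 Decoder Learning without a Prior

Linear dependence on $D$ requires neither Gaussianity nor isotropy. Let $\mathcal F\subseteq\bigcup_D\mathcal S_D$ be any class of mappings. Consider the pairs

$$\gamma(t)=\Phi(x+tu),\qquad X(t)=J(x+tu)v,\qquad 0\le t\le\tfrac18,$$

with $\Phi\in\mathcal F$, $|x|\le3R/2$ and $|u|=|v|=1$. Let $\mathcal K$ be their closure in $C^1\times C^0$, with the usual sup norms. It is compact by (1) and the Arzelà–Ascoli theorem.

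**Assumption 6 (Rigidity).** *The gradient $\nabla h$ is Hölder continuous on $B_{2KR}$, and $\nabla h(0)\ne0$. No $(\gamma,X)\in\mathcal K$ with $\gamma'(0)\ne0$ and $X(0)\neq0$ satisfies $\langle X(t),\nabla h(\gamma(t))\rangle=0$ for all $t$.*

**Algorithm 2 (Decoder learning by gradient spans).** The input is a tolerance $\tau>0$, and $\hat g$ uses the step $e^{-D/\tau}$.

1. Set $V_0=\operatorname{span}\{\hat g(0)\}$.
2. For $j=0,\dots,n_0$, obtain $V_{j+1}$ by adding to $V_j$ the span of $\hat g$ over a $\tau$-net of $\{x\in V_j:|x|\le7R/4\}$.
3. Take a $\tau$-net of the frames whose base point and columns lie in $V_{n_0+1}$, and glue them by (2).

**Theorem 7 (Prior-free guarantee).** *Under Assumption 6 there is $\tau_0>0$ with the following property. For every $\tau\le\tau_0$ there is $C_\tau$, independent of $D$, such that for all $\Phi\in\mathcal F$, Algorithm 2 makes at most $C_\tau D$ evaluations and returns a complete decoder with $\|r\|_{C^\beta}\le C_\tau$.*

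**Proposition 8 (Rigid priors).** *Assumption 6 holds almost surely in each of these cases.*

1. *Assumption 2 holds, $\beta\ge\nu$, and $\mathcal F=\bigcup_D\mathcal S_D$. For $m=0$, one event serves for all $K$ and $R$.*
2. *The function $h$ is a centred Gaussian field with squared-exponential kernel, and $\mathcal F$ consists of polynomial mappings of bounded degree.*

### 3.3 Lower Bounds

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(e_2/2)=1$, supported in the open ball of radius $1/4$ about $e_2/2$. Put $h_0(z)=z_1-10\varphi(z)$.

**Theorem 9 (Lower bounds).** *Let $d\ge2$. For each $\rho>0$, statements 1 and 2 hold for some $c=c(d,R,\rho)>0$, every $h$, and all large $D$.*

1. *For any algorithm making at most $cD$ evaluations, there is a linear $\Phi\in\mathcal S_D$ such that, with probability above $1/2$, every evaluated point has $|\Phi(x)|\le\rho$.*
2. *Let $r:[0,1]^{d'}\to\mathcal X$ be a random $L$-Lipschitz decoder chosen independently of $\Phi$, with $d'\log(2+Ld'/\rho)\le cD$. For some linear $\Phi\in\mathcal S_D$, we have $\sup|\Phi\circ r|\le\rho$ with probability above $1/2$.*
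3. *For $R=1$ and every $\beta>1$, there are $K$ and $\varepsilon_1>0$ such that*
$$\|h-h_0\|_{C^\beta(B_6)}\le\varepsilon_1\quad\Longrightarrow\quad n_D(h,1)\ge\tfrac12e^{(D-1)/512}.$$

The first two statements are standard concentration estimates. They show that the factor $D$ in Theorem 4 is necessary, and that objective-blind pretraining cannot replace learning from evaluations. The third supplies the hard side of the threshold. In its instances, $h_1^*$ is the true minimum of $f$ on $\mathcal X$.

## 4 Discussion and Conclusions

A low nonlinear effective dimension is not enough by itself to make global optimisation tractable. Under a Matérn prior, it is enough almost surely exactly when the mapping is at least as smooth as the prior. In that regime, a decoder with no representation gap costs the same order of evaluations in $D$ as it does for an unknown linear mapping. For smooth outer functions, the worst case is exponential, whereas a Matérn perturbation of size $\sigma$ brings the cost down to $O(D\log(2/\sigma))$.

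These are complexity results, and we report no experiments. The exponents in Theorem 4 are large, the constant in Theorem 7 is not explicit, and both algorithms need accurate evaluations. We do not analyse the retraining losses of [1]. The exponential bound uses a bounded domain and a mapping chosen with knowledge of $h$. Whether it persists for mappings independent of $h$ remains open, as does the case $\nu\le1$.

## Appendix A Proofs for the Known-Prior Analysis

### A.1 From Increments to the Metric

Let $\beta\ge\nu$. Fix a non-integer $a\in(0,\nu-1)$ so close to $\nu-1$ that, with $b=\min\{a,1\}$,

$$a':=a+\alpha b>\nu-1 .$$

For $0<\delta\le1$ and $N\in\mathbb N$, put $T=(N+k)\delta$ and

$$\xi_j(z,w)=\delta^{1-\nu}\,\Delta_\delta^k[t\mapsto\nabla Z(z+tw)](j\delta).$$

The first lemma is deterministic. It reduces all curves to straight lines, which is why $\Phi$ may depend on $h$.

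**Lemma 10 (Linearisation).** *Let $KT\le1$. Let $\gamma:[0,T]\to\mathbb R^d$ and $X:[0,T]\to\mathbb R^{d\times n}$ satisfy $\|\gamma'\|_{C^{\beta-1}},\|X\|_{C^{\beta-1}}\le K$, and put $z=\gamma(0)$, $w=\gamma'(0)$. Suppose that $M$ bounds $\|\nabla m\|_{C^{\beta-1}}$ and $\|\nabla Z\|_{C^a}$ on $z+B_1$. Then, for $0\le j<N$,*

$$\Big|\Delta_\delta^k\big[X^\top(\nabla h\circ\gamma)\big](j\delta)-\sigma\delta^{\nu-1}X(0)^\top\xi_j(z,w)\Big|\le K^CM\big(\delta^{\beta-1}+T^{a'}\big).$$

*Proof.* Write $\nabla Z=Q+E$, where $Q$ is the Taylor polynomial of degree $\lfloor a\rfloor$ at $z$. By the chain and product rules, $X^\top((\nabla m+\sigma Q)\circ\gamma)$ has $C^{\beta-1}$ norm at most $K^CM$. Its $k$th differences are therefore at most $K^CM\delta^{\beta-1}$.

For $y,y'\in z+B_{KT}$, Taylor's theorem gives

$$|E(y)|\le CM(KT)^a,\qquad|E(y)-E(y')|\le CM(KT)^{a-b}|y-y'|^b .$$

Also $|\gamma(t)-z-tw|\le KT^{1+\alpha}$ and $\|X(t)-X(0)\|\le KT^\alpha$. Hence

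$$|X(t)^\top E(\gamma(t))-X(0)^\top E(z+tw)|\le K^CM\,(T^{a+\alpha}+T^{a+\alpha b})\le K^CMT^{a'} .$$

Taking $k$th differences multiplies this bound by at most $2^k$. Finally, $\Delta_\delta^k$ annihilates $t\mapsto Q(z+tw)$, so it sends $t\mapsto E(z+tw)$ to $\delta^{\nu-1}\xi_j$. ∎

**Lemma 11 (Law of the increments).** *For $1/2\le|w|\le K$, define*

$$S(w)=c_*|w|^{2\nu-2}\Big(I_d+(2\nu-2)\frac{ww^\top}{|w|^2}\Big).$$

*Then $\|\mathbb E\,\xi_j\xi_j^\top-S(w)\|\le C\delta^2K^{2\nu}$. For every unit vector $e$, the covariance matrix of $(\langle e,\xi_j\rangle)_{j<N}$ has norm at most $CK^{2\nu}$. If $|w|=1$, each term of this sequence has conditional variance at least $c$ given its predecessors.*

*Proof.* Rescaling frequencies by $\delta$ gives

$$\mathbb E\,\xi_j\xi_l^\top=c_d\int\omega\omega^\top e^{i(j-l)\langle\omega,w\rangle}\,|e^{i\langle\omega,w\rangle}-1|^{2k}\,(\delta^2+|\omega|^2)^{-\nu-d/2}\,d\omega .$$

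Take $j=l$. Replacing $\delta$ by zero changes the last factor by at most $C\delta^2|\omega|^{-2\nu-d-2}$. Since $k>\nu$, the integral changes by at most $C\delta^2|w|^{2\nu}$.

The integral at $\delta=0$ is rotation equivariant and homogeneous of degree $2\nu-2$ in $w$. For $w=e_1$ it is diagonal. Write $\omega=(\omega_1,\omega')$. Integrating out $\omega'$ shows that the first entry is $(2\nu-1)c_*$. For $d\ge2$, put $I_i=\int\omega_i^2|\omega|^{-2\nu-d}d\omega'$. Integration of $\partial_{\omega_2}(\omega_2|\omega|^{2-2\nu-d})$ over $\omega'$ gives

$$I_1+(d-1)I_2=(2\nu+d-2)I_2 .$$

Thus $I_1=(2\nu-1)I_2$, and the remaining diagonal entries equal $c_*$. This identifies $S(w)$.

For $w=|w|e_1$, the stationary sequence $\langle e,\xi_j\rangle$ has spectral density

$$\frac{c_d}{|w|}\,|e^{it}-1|^{2k}\sum_{n\in\mathbb Z}\int\frac{\langle e,\omega\rangle^2\,d\omega'}{(\delta^2+|\omega|^2)^{\nu+d/2}}\bigg|_{\omega_1=(t+2\pi n)/|w|},\qquad|t|\le\pi .$$

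This is at most $C|w|^{2\nu-2}|e^{it}-1|^{2k}\sum_n|t+2\pi n|^{1-2\nu}\le CK^{2\nu}$, which bounds the covariance matrix. For $|w|=1$, the term $n=1$ alone is at least $c|e^{it}-1|^{2k}$. By Kolmogorov's formula [20, Theorem 5.8.1], a stationary sequence with spectral density $\psi$ has one-step prediction variance $2\pi\exp(\frac1{2\pi}\int_{-\pi}^\pi\log\psi)$. Here that variance is at least $c$, and conditioning on a finite past can only increase it. ∎

For the rest of this appendix let $\beta>\nu$. Given $\eta\in(0,1/2]$ and a large constant $q$, set

$$\Lambda=\frac{KR}{\sigma p\eta},\qquad\delta=\Lambda^{-q},\qquad N=\big\lceil q^2K^{4\nu}\eta^{-2}\log\Lambda\big\rceil.\tag{5}$$

Then $\Lambda\ge4/p$ and $N\le2q^2\Lambda^{4\nu+1}$. In particular, $KT\le1/100$ for large $q$.

**Lemma 12 (Uniform concentration).** *If $q\ge q_0(d,\nu,\beta)$, then with probability at least $1-p$:*

1. $\|\nabla Z\|_{C^a(B_{3KR})}\le M:=C(KR)^d/p$;
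2. $|\nabla h(0)|\ge c\sigma p$;
3. *for all $z\in B_{2KR}$ and $1/2\le|w|\le K$, we have $\big\|\frac1N\sum_{j<N}\xi_j\xi_j^\top-S(w)\big\|\le\eta$.*

*Proof.* Cover $B_{3KR}$ by $C(KR)^d$ unit balls, and apply Markov's inequality to the sum of the norms on the doubled balls. This shows that statement 1 fails with probability at most $p/3$. The same is true of statement 2, because $\partial_1Z(0)$ has a bounded density.

Under statement 1, each $\xi_j$ is bounded and $b$-Hölder in $(z,w)$, with constants $CM\delta^{1-\nu}\le\Lambda^{Cq}$. It therefore suffices to prove statement 3, with $\eta/2$ in place of $\eta$, on a net of $\Lambda^{Cq}$ pairs $(z,w)$. The bias in Lemma 11 is at most $\eta/4$ for large $q$. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net of unit vectors $e$.

For fixed $(z,w,e)$, diagonalise the covariance matrix in Lemma 11 and apply Bernstein's inequality:

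$$\mathbb P\Big(\Big|\frac1N\sum_{j<N}\big(\langle e,\xi_j\rangle^2-\mathbb E\langle e,\xi_j\rangle^2\big)\Big|>\frac\eta8\Big)\le2e^{-cN\eta^2/K^{4\nu}}\le2\Lambda^{-cq^2}.$$

The union bound is $\Lambda^{Cq-cq^2}$, which is at most $p/3$ for large $q$. ∎

**Proposition 13 (Metric estimation).** *Let $0<\mu\le1/20$. Use (5) with $\eta=\mu K^{-C_0}$, where $C_0$ and $q$ are large constants. For a suitable difference step in $\hat g$, on the event of Lemma 12,*

$$\|\hat G(x)-G(x)\|\le\mu$$

*for all $\Phi\in\mathcal S_D$, all $|x|\le7R/4$ and all unit $u$ with $|J(x)u|\ge1/2$. At $x=0$, the direction $\hat g(0)/|\hat g(0)|$ meets this condition. Evaluation errors up to $(D\Lambda)^{-C}$ are allowed.*

*Proof.* The gradient $\nabla f=J^\top(\nabla h\circ\Phi)$ is $b$-Hölder with constant $\Lambda^C$. With difference step $t_0\le1/100$ and evaluation errors at most $\zeta$,

$$|\hat g-\nabla f|\le\sqrt D\,(\Lambda^Ct_0^b+2\zeta/t_0).$$

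Taking $t_0$ and $\zeta$ to be suitable negative powers of $D\Lambda$ makes this smaller than any prescribed negative power of $\Lambda$. All queries lie in $\mathcal X$.

Write $J=J(x)$, $z=\Phi(x)$ and $w=Ju$. Apply Lemma 10 to $\gamma(t)=\Phi(x+tu)$ and $X(t)=J(x+tu)$. With $\theta=\min\{\beta-\nu,\,a'-\nu+1\}>0$, its error divided by $\sigma\delta^{\nu-1}$ is at most $(q\Lambda)^C\Lambda^{-\theta q}$. Fixing $q$ large, and then $t_0$ and $\zeta$, gives

$$|Y_j-J^\top\xi_j(z,w)|\le\eta K^{-\nu}.$$

By Lemma 12, the matrix with columns $\xi_j/\sqrt N$ has norm at most $CK^{\nu-1}$. Consequently $\|\hat\Sigma-\Sigma\|\le CK^2\eta$, where

$$\Sigma=\frac{J^\top S(w)J}{c_*}=|w|^{2\nu-2}\Big(G+(2\nu-2)\frac{Guu^\top G}{|w|^2}\Big).$$

Since $u^\top Gu=|w|^2$, we have

$$\Sigma u=(2\nu-1)|w|^{2\nu-2}Gu,\qquad u^\top\Sigma u=(2\nu-1)|w|^{2\nu}\ge4^{-\nu}.$$

Substitution shows that (3) maps $\Sigma$ exactly to $G$. The map (3) is $K^C$-Lipschitz on the convex set of symmetric matrices $\Sigma'$ with $\|\Sigma'\|\le CK^{2\nu}$ and $u^\top\Sigma'u\ge4^{-\nu}/2$. The error bound follows for large $C_0$.

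Finally, $\nabla f(0)$ has norm at least $c\sigma p$ and lies in the row space of $J(0)$, on which $|J(0)v|\ge|v|$. We may arrange that its normalisation is within $1/(2K)$ of $\hat g(0)/|\hat g(0)|$. This proves the claim at $x=0$. ∎

### A.2 From the Metric to Distances

**Lemma 14 (Local inversion).** *Let $(x,U)$ be a chart, and let $|x'-x|+\rho\le8s$. The map $\phi(y)=\Phi(x'+Uy)$ satisfies $|\phi(y)-\phi(y')|\ge\frac45|y-y'|$ on $B_\rho$, and $\phi(B_\rho)\supseteq\Phi(x')+B_{4\rho/5}$.*

*Proof.* Put $H=J(x)U$. By (1), the map $y\mapsto\phi(y)-Hy$ is $\frac1{10}$-Lipschitz, which gives the first claim. If $|z-\phi(0)|\le4\rho/5$, then $y\mapsto y-H^{-1}(\phi(y)-z)$ is a $\frac19$-contraction of $B_\rho$ into itself. Its fixed point solves $\phi(y)=z$. ∎

In particular, $\Phi(\mathcal X)\supseteq B_R$. To see this, follow the segment from $0$ to $z\in B_R$ in $n_0$ equal steps, with $U$ spanning the row space of $J$ at each step. The lifted steps have total length at most $5R/4$.

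**Lemma 15 (Distance estimation).** *On the event of Proposition 13, with $\mu=\ell^2$,*

$$0\le\hat d(x^-,x^+)-|\Phi(x^+)-\Phi(x^-)|\le25K\ell^\alpha .$$

*Proof.* Every vertex $x'$ is within $6s$ of the base point $x$. By (1), the first column $u$ of $U$ has $|J(x')u|\ge4/5$, so Proposition 13 applies. By Taylor's theorem, the weight (4) exceeds $|\Phi(x'+v)-\Phi(x')|$ by an amount between $0$ and $\sqrt{2\mu}\,|v|+2K|v|^{1+\alpha}$. The triangle inequality gives the lower bound.

For the upper bound, put $\bar z(t)=(1-t)\Phi(x^-)+t\Phi(x^+)$. The function $\bar z(t)-\Phi(\bar x(t))$ vanishes at both endpoints, and by (1) its derivative has norm at most $|x^+-x^-|/5\le s$. Lemma 14 therefore gives a unique $y(t)\in B_{4s}$ with

$$\Phi(\bar x(t)+Uy(t))=\bar z(t),\qquad y(0)=y(1)=0 .$$

It also gives $\frac45|y(t)-y(t')|\le2K|x^+-x^-|\,|t-t'|\le|t-t'|/10$. Hence the path $\bar x(t)+Uy(t)$ is $1$-Lipschitz.

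Round each interior $y(i\ell)$ to $\mathcal N$. This produces a graph path with $1/\ell$ edges, each with $|v|\le3\ell$. Along each edge, $\Phi$ changes by at most $\ell|\Phi(x^+)-\Phi(x^-)|+2K\ell^2$. The total excess is at most

$$2K\ell+3\sqrt2\,\ell+18K\ell^\alpha\le25K\ell^\alpha .\qquad∎$$

### A.3 Straight Rays and the Complete Decoder

*Proof of Theorem 4.* Work on the event of Proposition 13, which depends only on $h$.

**Charts.** The matrix $G$ has rank $d$, and its nonzero eigenvalues are at least one. If $\|\hat G-G\|\le\mu\le1/20$, exactly $d$ eigenvalues of $\hat G$ exceed $1/2$, and their eigenvectors satisfy $U^\top GU\succeq(1-2\mu)I_d$. Thus step 2 finds $d$ and a chart. Likewise, if $(x_{j-1},U_{j-1})$ is a chart and $|x_j|\le3R/2$, then (1) makes the direction used at $x_j$ admissible, so $(x_j,U_j)$ is a chart. In any chart, $\hat d$ overestimates the true distance by at most $\varepsilon_0$.

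**One extension.** Write $z_j=\Phi(x_j)$. Suppose that $(x_j,U_j)$ is a chart and $|z_j-z_{j-1}|\le8s/5$. For a candidate $x'$ with $z'=\Phi(x')$, the parallelogram law gives

$$2|z'-z_j|^2-|z'-z_{j-1}|^2=|z'-2z_j+z_{j-1}|^2-2|z_j-z_{j-1}|^2 .$$

The distances on the left are at most $4Ks\le1/20$. Using $\hat d$ therefore changes the left side by an amount in $[-\varepsilon_0,2\varepsilon_0]$. By Lemma 14, some candidate has $|z'-2z_j+z_{j-1}|\le\varepsilon_0$. The selected point consequently satisfies

$$|z_{j+1}-2z_j+z_{j-1}|\le(\varepsilon_0^2+3\varepsilon_0)^{1/2}\le2\sqrt{\varepsilon_0}.\tag{6}$$

**A whole ray.** Our parameters satisfy $2n_0^2\sqrt{\varepsilon_0}+2n_0\varepsilon_0\le s/100$, and every ray starts with $|z_1|\le s+2\varepsilon_0$. Induction using (6) and Lemma 14 gives, for $j\le n_0$,

$$|z_j-z_{j-1}|\le1.01\,s,\qquad|x_j|\le\tfrac54\cdot1.01\,(R+s)\le\tfrac32R .$$

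So the hypotheses of the extension step persist. Summing (6) twice yields $|z_j-jz_1|\le2n_0^2\sqrt{\varepsilon_0}$.

**Coverage.** Let $z=te$, with $|e|=1$ and $0\le t\le R$. By Lemma 14, some $y\in\mathcal Y$ has $|\Phi(U_0y)-se|\le\varepsilon_0$, and step 3 accepts this $y$. On its ray, take the integer $j$ nearest to $t/s$. Then

$$|z_j-z|\le s/2+n_0\varepsilon_0+2n_0^2\sqrt{\varepsilon_0}\le s .$$

By Lemma 14, the patch at $x_j$ contains an exact preimage of $z$. The decoder is therefore complete.

**Cost.** The quantities $n_0$, $|\mathcal Y|$, $1/\ell$, $|\mathcal N|$ and $1/\eta$ are all at most $(KR)^C$. So are the numbers of frames and of metric estimates. Each estimate uses at most $(N+k)(D+1)$ evaluations, and (5) gives $N\le(KR)^C\log(1/(\sigma p))$. The decoder norm follows from (2), and the error tolerance from Proposition 13. ∎

*Proof of Corollary 5.* By the chain rule, $g=f\circ r$ satisfies $\|g\|_{C^{\nu'}}\le(KR)^C\|h\|_{C^{\nu'}(B_{2KR})}$. Piecewise polynomial interpolation on a grid with fewer than $n$ nodes has uniform error at most $C\|g\|_{C^{\nu'}}n^{-\nu'/d}$. Decode a minimiser of the interpolant. Its value exceeds $\min g$ by at most twice this error, and $\min g\le h_R^*$ by completeness. ∎

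## Appendix B Proofs for the Prior-Free Analysis

*Proof of Theorem 7.* The functional $\max_t|\langle X(t),\nabla h(\gamma(t))\rangle|$ is continuous and positive on the compact set

$$\{(\gamma,X)\in\mathcal K:\ |\gamma'(0)|\ge\tfrac12,\ |X(0)|\ge\tfrac1{10}\}.$$

It is therefore at least some $\tau_1>0$ on this set.

The gradients $\nabla f$ are Hölder continuous, uniformly over $D$ and $\Phi$. For small $\tau$ we thus have $|\hat g-\nabla f|\le\tau$ in every dimension. Decreasing $\tau$ further gives

$$|\langle v,\nabla f(x)\rangle|<\tau_1\quad\text{for all }x\in V_j\text{ with }|x|\le7R/4\text{ and all unit }v\perp V_{j+1}.\tag{7}$$

Call $x\in V_j$ *$j$-good* if $|x|\le3R/2$ and $|J(x)u|\ge1/2$ for some unit $u\in V_j$. As in Proposition 13, the origin is $0$-good once $\tau\le|\nabla h(0)|/(4K)$.

Let $x$ be $j$-good. Apply (7) along $x+tu$, for $0\le t\le1/8$. By the definition of $\tau_1$, every unit $v\perp V_{j+1}$ has $|J(x)v|<1/10$. If $\Pi$ is the projection onto $V_{j+1}$, it follows that

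$$J(x)\Pi J(x)^\top\succeq0.99\,I_d .$$

An orthonormal basis $U$ of the range of $\Pi J(x)^\top$ therefore gives a chart in $V_{j+1}$, with smallest singular value at least $0.99$. By Lemma 14, each $z'$ within $s$ of $\Phi(x)$ has a preimage $x'\in V_{j+1}$ with $|x'-x|\le\frac54|z'-\Phi(x)|$. By (1), $x'$ is $(j+1)$-good provided that $|x'|\le3R/2$.

Follow the segment from $0$ to any $z\in B_R$ in $n_0$ equal steps. The lifted points have norm at most $5R/4$. We obtain an $n_0$-good preimage of $z$, and hence a chart at that point in $V_{n_0+1}$ with singular values at least $0.99$. For small $\tau$, the nearest frame in step 3 is still a chart, and its base point maps to within $s$ of $z$. Its patch contains a preimage of $z$, so the decoder is complete.

By induction on $j$, the dimensions of the $V_j$ and the sizes of all nets are bounded independently of $D$. Each gradient costs $D+1$ evaluations, and (2) bounds the decoder norm. ∎

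*Proof of Proposition 8.* In both cases $\nabla h$ is almost surely Hölder continuous and nonzero at the origin. It remains to exclude orthogonal pairs.

**Case 1.** Put $\vartheta=1-(\nu-1)/a'\in(0,1)$. For $\delta=2^{-i}$, take $N=\lceil\delta^{-\vartheta}\rceil$, so that $T^{a'}\le C\delta^{\nu-1}$. We claim that almost surely, for every $\rho\in\mathbb N$,

$$\inf_{z\in B_\rho,\ |w|=|e|=1}\ \max_{j<N}|\langle e,\xi_j(z,w)\rangle|\longrightarrow\infty\qquad(i\to\infty).\tag{8}$$

Fix $L\in\mathbb N$. For one triple $(z,w,e)$, the conditional variance bound in Lemma 11 shows that the maximum is at most $L$ with probability at most $(1-c_L)^N$, for some $c_L>0$. A net of triples with mesh $\delta^{\nu/b}$ has size $O(\delta^{-C})$. The union bounds are summable in $i$. By the Borel–Cantelli lemma, the maximum eventually exceeds $L$ on the whole net. Since $\nabla Z$ is locally $b$-Hölder, moving a triple to the net changes the maximum by $O(\delta)$. This proves (8).

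Suppose that a pair $(\gamma,X)$ violates Assumption 6. The $C^{\beta-1}$ bounds on $\gamma'$ and $X$ survive passage to the closure $\mathcal K$. Rescale $t$ and $X$ so that $|\gamma'(0)|=|X(0)|=1$, and apply Lemma 10 with a correspondingly larger $K$. The function being differenced is zero. Since $\beta\ge\nu$,

$$\max_{j<N}|\langle X(0),\xi_j(\gamma(0),\gamma'(0))\rangle|=O\big(\delta^{\beta-\nu}+T^{a'}\delta^{1-\nu}\big)=O(1).$$

This contradicts (8). The event (8) does not involve $K$ or $R$.

**Case 2.** The pairs in $\mathcal K$ are polynomials of bounded degree, described by $n$ coefficients in total. Fix $n+1$ rational times $t_i\in[0,1/8]$. Let $O\subseteq\mathbb R^n$ be the open set of coefficients for which the points $\gamma(t_i)$ are distinct and all $X(t_i)\ne0$. On $O$, consider the random $C^1$ map

$$(\gamma,X)\longmapsto\big(\langle X(t_i),\nabla h(\gamma(t_i))\rangle\big)_{i=1}^{n+1}.$$

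Its value at each point is a nondegenerate Gaussian vector, because the spectral density is positive everywhere. Bulinskaya's lemma [21, Proposition 6.11] states that a $C^1$ random map from an open subset of $\mathbb R^n$ to $\mathbb R^{n+1}$, with locally uniformly bounded densities, almost surely has no zero. Take the union over all choices of rational times. Any pair with $\gamma'(0)\ne0$ and $X(0)\ne0$ belongs to one of the sets $O$, which completes the proof. ∎

## Appendix C Lower Bounds and Proof of the Main Theorem

*Proof of Theorem 9.* In each case we draw $\Phi$ at random and condition on the internal randomness of the algorithm or decoder. Averaging then supplies a fixed hard mapping.

**Statement 1.** Let $\Phi(x)=2Wx/\sqrt D$, where $W$ is a standard Gaussian $d\times D$ matrix. Its singular values concentrate at $\sqrt D$, so $\Phi\in\mathcal S_D$ with probability tending to one. Reveal $Wx$ at each of the $n$ queries, and orthonormalise the queries in order to obtain $u_1,u_2,\dots$. Each $u_i$ is determined by earlier answers and is orthogonal to its predecessors. The vectors $Wu_i$ are therefore independent standard Gaussians. Every query satisfies

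$$|\Phi(x)|^2\le\frac{16R^2}D\sum_i|Wu_i|^2 .$$

The right side has mean at most $16R^2dn/D$. If $n\le\rho^2D/(64R^2d)$, it exceeds $\rho^2$ with probability at most $1/4$.

**Statement 2.** Use the same $\Phi$. For fixed $x\in\mathcal X$,

$$\mathbb P(|\Phi(x)|>\rho/2)\le2d\,e^{-\rho^2D/(128R^2d)} .$$

The image of $r$ is within $\rho/8$ of a subset with at most $(1+8L\sqrt{d'}/\rho)^{d'}$ points. For small $c$, a union bound gives $|\Phi|\le\rho/2$ on this subset with probability tending to one. With probability tending to one $\Phi$ is also $4$-Lipschitz, and then $|\Phi\circ r|\le\rho$.

**Statement 3.** Put $E=h-h_0$. Take a smooth cutoff $\chi_1$, equal to one on $B_5$ and supported in the interior of $B_6$. Define

$$\Psi(z)=z+\chi_1(z)\,(E(z)-E(0))\,e_1 .$$

For small $\varepsilon_1\le1/2$, we have $|\Psi(z)-z|\le1$ and $\|D\Psi-I\|\le1/2$. Thus $\Psi$ is a diffeomorphism of $\mathbb R^d$ that fixes the origin, and $\|D(\Psi^{-1})\|_{C^{\beta-1}}\le C$.

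Let $A$ be a uniformly random $d\times D$ matrix with orthonormal rows $A_1,\dots,A_d$, and set $\Phi(x)=\Psi^{-1}(2Ax)$. The singular values of its Jacobian are at least $4/3$. Hence $\Phi\in\mathcal S_D$ for some $K=K(d,\beta)$.

For $x\in\mathcal X$, the point $z=\Phi(x)$ lies in $B_5$. It follows that $z_2=2\langle A_2,x\rangle$ and

$$f(x)=2\langle A_1,x\rangle+E(0)-10\varphi(z).$$

The last term vanishes unless $\langle A_2,x\rangle>1/8$. When it vanishes, $f(x)\ge-4-\varepsilon_1$, whereas $h_1^*\le-10+\varepsilon_1$. The regret is then at least $5$.

Run the algorithm on the reference function $2\langle A_1,x\rangle+E(0)$. Given $A_1$, its queries are fixed, while $A_2$ is uniform on the unit sphere of $A_1^\perp$. Since $|x|\le2$, the spherical cap bound gives

$$\mathbb P\big(\langle A_2,x\rangle>1/8\mid A_1\big)\le e^{-(D-1)/512}$$

for each query. The true run agrees with the reference run until one of these events occurs. With $n$ evaluations, its success probability is therefore at most $ne^{-(D-1)/512}$. ∎

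*Proof of Theorem 3.* Let $\beta\ge\nu$. By Proposition 8 and Theorem 7, $O(D)$ evaluations give a complete decoder. The Lipschitz constant of $f\circ r$ is independent of $D$, so a latent grid of size independent of $D$ reaches regret $\varepsilon$. Conversely, $\nabla h(0)\ne0$ implies $h(0)>h_R^*$. For $\varepsilon<h(0)-h_R^*$, choose $\rho$ with $\min_{B_\rho}h>h_R^*+\varepsilon$ and apply Theorem 9(1).

Let $\beta<\nu$. The field $Z$ lies almost surely in $C^{\beta'}(B_6)$ for some $\beta'\in(\beta,\nu)$. It is therefore a Gaussian element of the separable closure of the smooth functions in $C^\beta(B_6)$. The support of a centred Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space [22, Lemma 5.1]. Here that space consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, so it contains $h_0|_{B_6}$. Hence $\|Z-h_0\|_{C^\beta(B_6)}\le\varepsilon_1$ with positive probability, and Theorem 9(3) gives the lower bound. Finally, $f$ is Lipschitz uniformly in $D$ and $\Phi(\mathcal X)\supseteq B_R$, so a net of $\mathcal X$ with $e^{O(D)}$ points gives the matching upper bound. ∎
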